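# Resource Allocation with Non-Concave Objective Functions by Merging Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersson and Ygge showed that two objective functions on integer intervals of lengths $I_1$ and $I_2$, made up of $s_1$ and $s_2$ convex or concave segments, can be aggregated in $O(I_1s_2+I_2s_1)$ time. We give a short, self-contained proof. For each pair of segments, we merge the slopes into one sorted list and pair each entry with the largest index seen so far in the other segment. This one rule covers every combination of convex and concave segments. Its correctness is proved by moving a single unit of resource.

## 1 Introduction

### 1.1 The Problem

Let $f_1$ and $f_2$ be real-valued functions on intervals of $I_1$ and $I_2$ integers. After a shift, the domains are $[0..m]$ and $[0..n]$, where $m=I_1-1$ and $n=I_2-1$. An *allocation* of a total resource $r$ is a pair $(i,j)\in[0..m]\times[0..n]$ with $i+j=r$. Its *value* is $f_1(i)+f_2(j)$. To *aggregate* the two functions is to compute, for every $r\in[0..m+n]$,

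$$f_t(r)=\max_{i+j=r}\big(f_1(i)+f_2(j)\big),$$

together with an allocation attaining the maximum. The function $f_t$ is also known as the $(\max,+)$ convolution of $f_1$ and $f_2$. As usual, a table access, addition, subtraction or comparison takes constant time.

Trying all allocations costs $\Theta(I_1I_2)$ time. If both functions are concave, linear time suffices: hand out the units in order of decreasing marginal value [Ibaraki and Katoh, 1988]. This amounts to merging two sorted lists of slopes.

### 1.2 Main result

A *segment* of a function is a subinterval of its domain. It is *convex* if the differences between consecutive function values in it are non-decreasing, and *concave* if they are non-increasing. When a function is divided into segments, neighbours may either be disjoint or share an endpoint.

**Theorem 1** [Andersson and Ygge, 2001] *Suppose that, for $k=1,2$, the function $f_k$ is defined on $I_k$ consecutive integers and has a division into $s_k$ segments, each convex or concave. Then $f_t$, with an optimal allocation for every total resource, can be computed in $O(I_1s_2+I_2s_1)$ time.*

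Our contribution is a simpler proof. We show that the merge used for concave functions works for all pairs of segments, provided that it remembers the *largest* index read from each list. The proof consists of one lemma and a count of the merging steps. It uses no outside result, and the segments need not be given in the input.

### 1.3 A note on earlier proofs

The proof of Andersson and Ygge has ten lemmas. It introduces global and local candidates for optimality, and finds them by three separate procedures: one for two concave segments, one for two convex segments, and one for a mixed pair. The last is a five-step search with a four-way loop, supported by three exclusion lemmas. Bouillard *et al.* [2016, Section 4] also handle a mixed pair in linear time, in the minimization setting. They do so through a separate analysis of the convolutions with consecutive affine pieces.

The shortest other route that we know uses the SMAWK algorithm for totally monotone matrices [Aggarwal *et al.*, 1987]. With it, a concave function can be aggregated with an arbitrary one in linear time; see [Axiotis and Tzamos, 2019, Lemma 3.2], and [Vaughn, 2026, Lemma 2] for the care needed at the ends of the domains. Theorem 1 follows once pairs of convex segments are handled by checking extreme allocations. On this route, the difficulty lies inside SMAWK, with its column elimination, recursion and interpolation. The proof below needs only the merging of two sorted lists.

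Several ingredients are borrowed. From Andersson and Ygge we take the loop over pairs of segments, the one-unit exchange test, and the breaking of ties in favour of $f_1$. Merging slopes is classical. Pairing an edge of one curve with a vertex of matching slope on another is also the idea behind the convolution of polygonal tracings [Guibas *et al.*, 1983], which is used for Minkowski sums of non-convex polygons [Wein, 2006]. What we add is the largest-index rule and its proof in Lemma 1, which we have not seen elsewhere.

## 2 The Aggregation Algorithm

The *slopes* of the two functions are

$$a_i=f_1(i)-f_1(i-1)\quad(1\le i\le m),\qquad b_j=f_2(j)-f_2(j-1)\quad(1\le j\le n).$$

**Definition 1** *A run of $f_1$ is a non-empty interval $S\subseteq[1..m]$ on which the slopes $a_i$ are non-decreasing or non-increasing. A run $T\subseteq[1..n]$ of $f_2$ is defined in the same way.*

The algorithm keeps a table, initially empty, with the best allocation found so far for each total resource. To *try* $(i,j)$ is to store it, with its value, at position $i+j$, unless an allocation at least as good is already there. This takes constant time.

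```
1. Try every allocation (i,0) and every allocation (0,j).

2. Divide [1..m] into runs of f1, and [1..n] into runs of f2,
   from left to right, making each run as long as possible.

3. For every pair of these runs, S from f1 and T from f2:
       Merge the slopes a_i (i in S) and b_j (j in T) into one
       non-increasing list, with a's before b's of equal value.
       u ← 0;  v ← 0
       For each entry of the list, in order:
           if it is a_i:   try (i,v);   u ← max(u,i)
           if it is b_j:   try (u,j);   v ← max(v,j)
```

**Algorithm 1:** Aggregation by merging slopes. Each slope carries its index through the merge.

Every pair tried lies in $[0..m]\times[0..n]$. It remains to show that an optimal allocation is tried for each total resource, and to bound the time.

## 3 Finding the Optimal Allocations

**Lemma 1** *Among the optimal allocations of a total resource $r$, let $(i,j)$ be the one with the largest $i$. Then Algorithm 1 tries $(i,j)$.*

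**Proof.** If $i=0$ or $j=0$, this happens in Step 1. Otherwise, consider the list for the runs $S\ni i$ and $T\ni j$, at the moment when the later of $a_i$ and $b_j$ is read.

Suppose that the later one is $b_j$, so that $(u,j)$ is tried. Then $u\in S$ and $u\ge i$. Both $a_i$ and $a_u$ have been read, so both are at least $b_j$. If $u>i$, monotonicity on $S$ gives

$$a_{i+1}\ \ge\ \min(a_i,a_u)\ \ge\ b_j .$$

Then $(i+1,j-1)$ is at least as good as $(i,j)$, contrary to the choice of $i$. Hence $u=i$.

Suppose that the later one is $a_i$, so that $(i,v)$ is tried. Then $v\in T$ and $v\ge j$. Both $b_j$ and $b_v$ have been read, so by the tie rule both exceed $a_i$. If $v>j$, monotonicity on $T$ gives

$$b_{j+1}\ \ge\ \min(b_j,b_v)\ >\ a_i .$$

Then $(i-1,j+1)$ is better than $(i,j)$, contrary to optimality. Hence $v=j$. □

**An Example.** Andersson and Ygge illustrate their search in a mixed pair with two functions on $[0..6]$:

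$$f_1=(0,9,19,30,42,63,108),\qquad f_2=(0,100,150,170,178,185,191).$$

The first is convex and the second is concave, so each has a single run. Step 3 proceeds as follows.

| Entry | $b_1$ | $b_2$ | $a_6$ | $a_5$ | $b_3$ | $a_4$ | $a_3$ | $a_2$ | $a_1$ | $b_4$ | $b_5$ | $b_6$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Slope | 100 | 50 | 45 | 21 | 20 | 12 | 11 | 10 | 9 | 8 | 7 | 6 |
| Tried | (0,1) | (0,2) | (6,2) | (5,2) | (6,3) | (4,3) | (3,3) | (2,3) | (1,3) | (6,4) | (6,5) | (6,6) |
| Value | 100 | 150 | 258 | 213 | 278 | 212 | 200 | 189 | 179 | 286 | 293 | 299 |

All these allocations are optimal except $(4,3)$, which loses to $(5,2)$. The two remaining optima, $(0,0)$ and $(0,3)$, come from Step 1.

## 4 Proof of Theorem 1

By Lemma 1, the final table holds $f_t(r)$ and an optimal allocation for every $r$. Steps 1 and 2 are linear scans and take $O(I_1+I_2)$ time.

Let $t_k$ be the number of runs of $f_k$ produced in Step 2. A convex or concave segment $[p..q]$ with $p<q$ gives the run $[p+1..q]$. A slope joining two disjoint segments can form a run by itself. So a division into fewer than $2s_k$ runs exists. Step 2 does no worse: since a subinterval of a run is a run, induction shows that its first $\ell$ runs reach at least as far as the first $\ell$ runs of any division. Thus $t_k<2s_k$.

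The slopes of a run are already in non-increasing order when read from one of its two ends. Hence Step 3 handles a pair $S,T$ in $O(|S|+|T|)$ time. Summing over all pairs gives

$$\sum_{S,T}\big(|S|+|T|\big)=m\,t_2+n\,t_1\le 2\,(I_1s_2+I_2s_1),$$

and the theorem follows. □

## 5 Numerical Stability

Andersson and Ygge [2001, Theorem 2] also show that, given tables of slopes, a set containing all their global candidates can be found within the same time bound, provided that comparisons of slopes are correct. Algorithm 1 retains this property, since it chooses which allocations to try using only indices and comparisons of slopes.

Indeed, the argument of Lemma 1, applied to an arbitrary allocation $(i,j)$, shows that it can be left untried only if $i,j\ge1$ and

$$\big(i<m\ \text{ and }\ a_{i+1}\ge b_j\big)\qquad\text{or}\qquad\big(j<n\ \text{ and }\ b_{j+1}>a_i\big).$$

Their definition of a global candidate excludes both possibilities.

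## 6 Conclusions

The aggregation bound of Andersson and Ygge follows from one merge for each pair of runs. Convexity and concavity enter only through two facts that they share: the slopes of a run are already sorted, and a slope positioned between two others in a run is at least the smaller of them. The first fact gives the running time and the second gives correctness. In particular, the mixed pair, which is the hard part of the original proof, needs no treatment of its own.
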